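# Tight Bounds on the Expected Welfare Effect of Iterative Plurality Voting

Claude

*Autonomous unpublished manuscript*

**Abstract.** In iterative voting, agents may revise their ballots one at a time before the outcome is fixed. Kavner and Xia showed that, for three alternatives and a fixed strictly positive i.i.d. preference distribution, iterative plurality changes the expected welfare of $n$ agents by $O(\sqrt n)$. We determine how far this bound extends to $m$ alternatives. For every $m\ge3$, every rank-based utility vector $u$, and every $n$ above an absolute constant, we find the largest expected loss and gain over all i.i.d. distributions, up to absolute constant factors and an additive $u_1-u_2$. For Borda utilities scaled to $[0,1]$, both are $\Theta(\min\{n,\sqrt{nm\ln m}\})$, and we find the leading constants on either side of the transition. If $m\to\infty$ and $n/(m\ln m)\to\infty$, the largest loss is $(\frac18+o(1))\sqrt{2nm\ln m}$ and the largest gain is asymptotically twice that. If $n\to\infty$ and $n/(m\ln m)\to0$, both are $(1-o(1))n$ under the worst-case scheduler.

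## 1 Introduction

Suppose a department picks a restaurant through an online poll whose running totals are public. Dana sees that her favorite has no chance and that two others are level, so she moves her vote to the one she likes better. A colleague then moves the other way. When the revisions stop, the department may be better or worse off than under honest voting. A longer list of restaurants should make such episodes more common, since the same votes are spread over more options and the leaders are closer together.

*Iterative voting* (IV) models this process [8]. Brânzei et al. [3] measured its cost by comparing the truthful winner with the worst equilibrium winner that the agents can reach. For rank-based utilities, this loss can be linear in the number of agents, although its expectation under the impartial culture is negative for a fixed number of alternatives and large $n$ [6].

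Kavner and Xia [7] extended the average-case analysis to all strictly positive i.i.d. distributions over three alternatives. The largest rates in their classification are $\pm\Theta(\sqrt n)$, so the effect per agent vanishes. They left open the case of more alternatives. They also proposed a smoothed measure: the supremum and infimum of the expected loss over a set of distributions. This paper evaluates that measure for the set of all strictly positive distributions and any number of alternatives.

### 1.1 Our Contribution

Let $L$ be the expected maximum load when $n$ balls are thrown uniformly into $m$ bins.

**Theorem 1 (Informal).** *For $n$ above an absolute constant, the largest expected loss and the largest expected gain of iterative plurality over i.i.d. preferences both equal*
$$n\cdot\max_{1\le j<m/2}\,(u_{j+1}-u_{m+1-j})\,\min\Big\{1,\sqrt{\ln(j+1)/L}\Big\},$$
*up to absolute constant factors and an additive $u_1-u_2$.*

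When also $n\ge m\ln m$, this gives the following rates.

| Utility vector | Largest expected loss and gain |
|---|---|
| Borda, scaled to $[0,1]$ | $\Theta(\sqrt{nm\ln m})$ |
| $r$-approval, $2\le r\le m-1$ | $\Theta\big(\sqrt{nm\ln(1+\min\{r-1,m-r\})}\big)$ |
| Veto or harmonic | $\Theta(\sqrt{nm})$ |

Thus the $O(\sqrt n)$ bound of [7] cannot hold uniformly in $m$.

Theorem 2 finds the leading constants when $m\to\infty$ and $n\gg m\ln m$. Among utilities in $[0,1]$, Borda is asymptotically extremal, and IV can help twice as much as it can hurt. Theorem 3 treats Borda utilities when $1\ll n\ll m\ln m$. In that range, an i.i.d. electorate can lose almost all of the available utility in expectation, so independence gives asymptotically no protection over the worst-case profile.

The main tool is an exact identity, obtained by adding one vote, that relates near-ties to the amount by which the winner exceeds its expected score. The lower bounds come from electorates with two groups of front-runners, one with higher welfare and the other preferred by a narrow majority. The sharp upper bounds come from viewing two-way ties as a weighted graph and bounding its cuts.

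Section 2 gives the model, Section 3 proves the theorems from four lemmas, and Section 4 discusses what remains open. The appendices prove the lemmas.

### 1.2 Related Work

Meir et al. [8] introduced iterative plurality and proved its convergence under direct best responses. Reyhani and Wilson [12] showed that the set of potential winners only shrinks. Brânzei et al. [3] showed that the winner's truthful plurality score drops by at most one, which accounts for our additive term $u_1-u_2$. Mousseau et al. [10] studied possible and necessary iterative winners and showed that, under impartial cultures, the truthful profile is stable with high probability.

The closest results are those of Kavner and Xia [6, 7], whose average-case bounds fix $m$. They build on Xia's smoothed framework [14] and his estimates of tie probabilities [15]. Those estimates imply an $O(\sqrt n)$ bound for each fixed $m$, with an unspecified constant that depends on $m$ and on the distribution. We use the two-way tie lemma of [6], but not the classification in [7].

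Our near-tie estimates are discrete relatives of anti-concentration bounds for Gaussian maxima [4]. In particular, Belloni, Fang and Shen [1] showed that the difference of two Gaussian maxima is governed by the smaller expected maximum. Lemma 1 is a weighted multinomial statement of this kind. The added vote is a form of the size-biasing used in the Stein–Chen method. We also use the standard monotone comparison of multinomial and Poisson counts [9], and random half-circle cuts in the manner of Goemans and Williamson [5].

## 2 Preliminaries

**Basic setting.** There are $n$ agents and $m\ge3$ alternatives, numbered $1,\dots,m$. A profile $P$ assigns a strict ranking to each agent. The score $s_c$ is the number of votes for $c$. Unless stated otherwise, each agent votes for her top choice. The plurality winner $w$ is the lowest-numbered alternative with the maximum score $M$.

**Rank-based utility.** Given $u_1\ge\dots\ge u_m$, an agent receives $u_i$ from her $i$-th choice. The welfare $\mathrm{SW}(c)$ is the total utility for $c$. *Borda* means $u_i=(m-i)/(m-1)$.

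**Iterative plurality.** The process starts from truthful votes. In each step, one agent makes a direct best response: she votes for an alternative that thereby wins, that she prefers to the current winner, and that is the best outcome she can obtain. Let $\mathrm{EW}$ be the set of winners of reachable equilibria. The set $\mathrm{PW}$ of *potential winners* consists of the alternatives that would win with one extra vote, including $w$. Put $K=|\mathrm{PW}|$. We use two known facts.

* **(P1)** The process terminates, and $\mathrm{PW}$ never gains a member. In particular, $\emptyset\ne\mathrm{EW}\subseteq\mathrm{PW}$ [8, 12].
* **(P2)** If the truthful profile has $\mathrm{PW}=\{a,b\}$, then the only equilibrium winner is the majority winner between $a$ and $b$, with ties going to the lower number [6, Lemma 1].

Call $s_c-c/m$ the *adjusted score* of $c$. Adjusted scores are distinct, $w$ has the largest, and $\mathrm{PW}$ consists of the alternatives less than $1$ below it. List $\mathrm{PW}$ as $(c_1,\dots,c_K)$ in decreasing order of adjusted score. The following is immediate.

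* **(P3)** An extra vote for $c_i$ changes this list to $(c_i,c_1,\dots,c_{i-1})$.

**Maximum loads.** Write $L=L(n,m)$ and $\nu=\min\{n,m\}$. Clearly $\max\{1,n/m\}\le L\le n$. We use three standard facts.

* **(L1)** For any i.i.d. votes, $\mathbb EM\ge L$, because $\mathbb EM$ is Schur-convex in the vote probabilities [13]. In particular, $L$ is nonincreasing in $m$. Moreover, $\operatorname{Var}M\le\mathbb EM$ by the Efron–Stein inequality [2], because deleting a vote lowers $M$ by at most one, and only if the vote was for $w$.
* **(L2)** For $n\ge m$, we have $L=\Theta\big(\ln m/\ln(1+\frac{m\ln m}{n})\big)$ [11]. Hence $L=O(n/\nu+\ln\nu)$ for all $n,m$.
* **(L3)** If $m\to\infty$ and $n/(m\ln m)\to\infty$, then $L=n/m+(1+o(1))\sqrt{2(n/m)\ln m}$ [11].

The estimates in [11] are stated with high probability. The variance bound transfers them to the mean.

### 2.1 Dynamic Price of Anarchy

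**Definition 1** ([3, 6]). The *adversarial loss* of a profile is
$$D(P)=\mathrm{SW}(w)-\min_{c\in\mathrm{EW}}\mathrm{SW}(c).$$
The *expected additive dynamic price of anarchy* is $\mathrm{EADPoA}_u(\pi^n)=\mathbb E\,D(P)$, where the $n$ rankings are drawn independently from $\pi$.

**Definition 2** (following [7, Section 4]). Given $n$, $m$ and $u$, let
$$\mathrm{Harm}=\sup_\pi \mathrm{EADPoA}_u(\pi^n),\qquad \mathrm{Gain}=-\inf_\pi \mathrm{EADPoA}_u(\pi^n),$$
where $\pi$ ranges over all strictly positive distributions on rankings.

For fixed $n$, the expected loss is a polynomial in $\pi$. Allowing zero probabilities therefore changes neither quantity. We assume strict positivity in upper bounds and allow zeros in constructions.

Let $p_c$ be the probability that an agent ranks $c$ first. Put $\hat\mu_c=\mathrm{SW}(c)/n$ and $\mu_c=\mathbb E\hat\mu_c$. For utilities in $[0,1]$ and a set $F$ of $k\ge2$ alternatives, Hoeffding's inequality gives
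$$\Big\|\max_{c\in F}|\hat\mu_c-\mu_c|\Big\|_2=O\big(\sqrt{(\ln k)/n}\big).\tag{1}$$

## 3 Characterization of Extremal Iterative Voting

An example explains the form of the answer. In a *$(k,\lambda)$-race*, each member of a set $F$ of $k$ *front-runners* has $p_c=\lambda/n$. The remaining probability is shared equally by the other alternatives, the *outsiders*. The outsiders are irrelevant once $\lambda$ is sufficiently above $L$. When $\lambda$ is also large compared with $\ln k$, the front-runners nearly tie with probability of order $\sqrt{(\ln k)/\lambda}$.

Take $k=2j$, and let the outsiders' supporters place half of the front-runners just below their top choice and the other half last. Increasing $j$ makes ties more likely, but it narrows the utility gap between the halves. Accordingly, define
$$\Delta_j=u_{j+1}-u_{m+1-j},\qquad \tau_j=\min\Big\{1,\sqrt{\ln(j+1)/L}\Big\},\qquad \Phi=n\max_{1\le j<m/2}\Delta_j\tau_j .$$
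Since $\ln(1+x)/x$ is decreasing,
$$\tau_j/\tau_i\le\sqrt{j/i}\qquad\text{for } i\le j.\tag{2}$$

*Remark.* Implied constants are absolute unless a subscript indicates otherwise. We write $\mathbb E[X;A]$ for $\mathbb E[X\mathbf 1_A]$.

**Theorem 1.** *There are absolute constants $C,n_0>0$ such that, for all $m\ge3$, all $n\ge n_0$ and all $u$,*
$$\Phi/C\le\mathrm{Harm}\le C\Phi+(u_1-u_2),\qquad \Phi/C-(u_1-u_2)\le\mathrm{Gain}\le C\Phi .$$

*Proof.* Every potential winner has score $M$ or $M-1$. Lowering $u_1$ to $u_2$ therefore lowers $D$ by an amount in $[0,u_1-u_2]$, and it leaves $\Phi$ unchanged. If $u_2=u_m$, nothing remains to prove. Otherwise, after an affine change, we may assume that $u_1=u_2=1$ and $u_m=0$. Put $\phi=\Phi/n$. Since $\Delta_1=1$, we have $\phi\ge\tau_1=\Omega(L^{-1/2})$.

**Step 1: The upper bound.** If $m\ge n^2$, then $L\le1+\binom n2/m\le\frac32$, and the bound $|D|\le n$ suffices. Otherwise $\ln m\le2\ln\nu$, so (L2) gives $L\ln m=O(n)$. By (1),
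$$\mathbb E\max_c|\hat\mu_c-\mu_c|=O(L^{-1/2})=O(\phi).\tag{3}$$
It remains to control the means $\mu_c$ of the tied alternatives. The next lemma is proved in Appendix A.

**Lemma 1.** *Order the alternatives in any fixed way, and give the $j$-th one weight $1/\tau_j$. For every strictly positive $\pi$,*
$$\mathbb E\Big[\max_{c\in\mathrm{PW}}\mathrm{weight}(c);\,K\ge2\Big]=O(1).$$

Let $h=\lfloor m/2\rfloor+1$. For $j<m/2$ we have $j+1\le h\le m+1-j$ and $\Delta_j\le\phi/\tau_j$. Together with (2) and $u_1=u_2$, this gives
$$u_i-u_h\le2\phi/\tau_i,\qquad u_h-u_{m+1-i}\le2\phi/\tau_i\qquad(1\le i\le m).$$
Any $j$ of the means sum to at most $u_1+\dots+u_j$. So the $j$-th largest mean exceeds $u_h$ by at most
$$\frac{2\phi}{j}\sum_{i\le j}\frac1{\tau_i}\le\frac{2\phi}{j\tau_j}\sum_{i\le j}\sqrt{j/i}\le\frac{4\phi}{\tau_j}.$$
Likewise, the $j$-th smallest mean is at least $u_h-4\phi/\tau_j$. By (P1),
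$$\frac{|D|}n\le\Big(\max_{c\in\mathrm{PW}}(\mu_c-u_h)+\max_{c\in\mathrm{PW}}(u_h-\mu_c)\Big)\mathbf 1_{K\ge2}+2\max_c|\hat\mu_c-\mu_c|.$$
Apply Lemma 1 once in decreasing and once in increasing order of $\mu_c$. With (3), this gives $\mathbb E|D|=O(\Phi)$.

**Step 2: The lower bound for large $\nu$.** Appendix B analyzes the race described above and proves the following.

**Lemma 2.** *There is an absolute constant $c_0>0$ with the following property. Fix $0<\varepsilon\le\frac1{10}$, and let the utilities lie in $[0,1]$. Suppose that*
$$k=2j\le m/5,\qquad(1+\varepsilon)L\le\lambda\le\varepsilon n/k,\qquad \theta:=\sqrt{(\ln k)/\lambda}\le c_0,\qquad\lambda/n\le c_0 .$$
*Let $\eta=\min_{2\le i\le m-k+1}(u_i-u_{i+k-1})$. Then $\eta\le\Delta_j/4$, and*
$$\mathrm{Gain}/n\ge(1-\varepsilon)\Delta_jQ-\mathrm{Err},$$
$$\mathrm{Harm}/n\ge(1-\varepsilon)\big((\tfrac12-\varepsilon)\Delta_j-(\tfrac12+\varepsilon)\eta\big)Q-\mathrm{Err},$$
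*where $Q\ge c_0\theta$ and $\mathrm{Err}=O_\varepsilon(\theta^{3/2}/\sqrt k+1/\lambda)$. If $k\to\infty$ and $\theta\to0$, then $Q\ge(\sqrt2/4-o(1))\theta$.*

Take $\varepsilon=\frac1{10}$ and $\lambda=AL$, where $A$ is a large absolute constant. Suppose $\nu\ge\nu_0$, where $\nu_0$ is large in terms of $A$. Let $J=\lfloor\min\{e^L-1,\sqrt\nu\}\rfloor\ge1$, and choose $j\le J$ to maximize $\Delta_j\tau_j$.

We have $\tau_J^2=\Omega(\min\{1,(\ln\nu)/L\})$. This is $\Omega(\tau_m^2)$: either $\nu=m$, or $\nu=n$ and $L=O(\ln\nu)$. Since $\Delta_i$ is nonincreasing, it follows that $\Delta_j\tau_j=\Omega(\phi)$.

Next, $\tau_j/\sqrt A\le\theta\le\sqrt{2/A}$. By (L2), $L\sqrt\nu/n\to0$ as $\nu\to\infty$. The hypotheses of Lemma 2 therefore hold, and both of its main terms are $\Omega(\Delta_j\theta)$.

Finally, $\Delta_j\tau_j\ge\tau_1$. This gives $\Delta_j\ge j^{-1/2}$ by (2), and also $\Delta_j\theta\ge\sqrt{(\ln2)/\lambda}$. Hence $\mathrm{Err}=O(A^{-1/4}\Delta_j\theta)$. For $A$ large enough, Harm and Gain are both $\Omega(n\Delta_j\theta)=\Omega(\Phi)$.

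**Step 3: The lower bound for bounded $m$.** Take $n_0\ge\nu_0$. The remaining case is $m<\nu_0$, where $\Phi=O(\sqrt n)$. Give probabilities $0.4$, $0.4$ and $0.2$ to rankings of the forms
$$1\succ\dots\succ2,\qquad2\succ1\succ\cdots,\qquad3\succ2\succ1\succ\cdots.$$
Outside an event of probability $e^{-\Omega(n)}$, we have $s_3\ge1$ and $\min\{s_1,s_2\}-s_3\ge n/10$. By (P2), the winner then changes exactly when $s_1=s_2$, and in that case $D\ge s_1-s_3\ge n/10$.

The sum $s_1+s_2$ is even with probability $\frac12+o(1)$, so $\Pr(s_1=s_2)=\Omega(n^{-1/2})$. Thus $\mathrm{Harm}=\Omega(\sqrt n)$. Replacing the first two rankings by $1\succ2\succ\cdots$ and $2\succ\dots\succ1$ gives $D\le-s_2$ on the same event. Thus $\mathrm{Gain}=\Omega(\sqrt n)$. ∎

We next determine the constants for large electorates.

**Theorem 2.** *Let $m\to\infty$ and $n/(m\ln m)\to\infty$. Uniformly over utility vectors with entries in $[0,1]$,*
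$$\mathrm{Harm}\le\big(\tfrac18+o(1)\big)\sqrt{2nm\ln m},\qquad\mathrm{Gain}\le\big(\tfrac14+o(1)\big)\sqrt{2nm\ln m}.$$
*Both bounds are equalities for Borda utilities.*

*Proof.* Put $\kappa=\sqrt{2m(\ln m)/n}$, so that $n\kappa=\sqrt{2nm\ln m}$.

**Step 1: The lower bounds.** Apply Lemma 2 to Borda utilities, with $j=\lfloor m/\ln m\rfloor$ and $\lambda=(1+\varepsilon)L$. By (L3), $L\sim n/m$, so the hypotheses eventually hold. We have $\Delta_j\to1$, $\eta\to0$, $\sqrt2\,\theta\sim\kappa/\sqrt{1+\varepsilon}$ and $\mathrm{Err}=o(\kappa)$. Letting $\varepsilon\to0$ gives both lower bounds.

**Step 2: The upper bounds.** For $a\ne b$, define the symmetric weights
$$q(a,b)=\max\big\{\Pr(\mathrm{PW}=\{a,b\},w=a),\ \Pr(\mathrm{PW}=\{a,b\},w=b)\big\}.$$
The following lemma is proved in Appendix C.

**Lemma 3.** *In this regime, uniformly over strictly positive $\pi$ and sets $S$ of alternatives,*
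$$\Pr(K\ge3)=o(\kappa),\qquad\sum_{a\in S,\,b\notin S}q(a,b)\le\big(\tfrac14+o(1)\big)\kappa .$$

Since $|D|\le n$, we may ignore profiles with $K\ge3$. By (1), $\mathbb E\max_c|\hat\mu_c-\mu_c|=o(\kappa)$. Consequently,
$$-\mathbb ED/n\le\sum_{a\ne b}q(a,b)(\mu_b-\mu_a)_++o(\kappa).$$
Let $S=\{c:\mu_c\le U\}$, with $U$ uniform on $[0,1]$. Then $\Pr(a\in S,b\notin S)=(\mu_b-\mu_a)_+$. Averaging Lemma 3 over $S$ proves the bound on Gain.

For Harm, suppose that $\mathrm{PW}=\{a,b\}$ and $b$ replaces the truthful winner $a$. By (P2), at most half of the agents prefer $a$, so $\hat\mu_a-\hat\mu_b\le\frac12$. Thus, whether or not the winner changes, $D/n\le\psi(\hat\mu_a-\hat\mu_b)$, where
$$\psi(x)=\max\{0,\min\{x,1-x\}\}.$$
This function is $1$-Lipschitz. For $x,y\in[0,1]$, the sum $\psi(x-y)+\psi(y-x)$ is the distance $\operatorname{dist}(x,y)$ on the circle $\mathbb R/\mathbb Z$. By the symmetry of $q$,
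$$\mathbb ED/n\le\frac12\sum_{a\ne b}q(a,b)\operatorname{dist}(\mu_a,\mu_b)+o(\kappa).$$
Now let $S$ consist of the alternatives whose means fall in a uniformly random half-circle. Then $\Pr(a\in S,b\notin S)=\operatorname{dist}(\mu_a,\mu_b)$. Averaging Lemma 3 gives $\mathbb ED/n\le(\frac18+o(1))\kappa$. ∎

Below the transition, even the trivial bound $|D|\le n$ cannot be improved asymptotically.

**Theorem 3.** *Let $n\to\infty$ and $n/(m\ln m)\to0$. For Borda utilities, Harm and Gain are both $(1-o(1))n$.*

*Proof.* We use a race in which many alternatives are tied. The following lemma is proved in Appendix B.

**Lemma 4.** *In this regime, take a $(k,\lambda)$-race with $k=\lfloor\nu^{1/4}\rfloor$ and $\lambda=\sqrt{L\ln\nu}$. With probability $1-o(1)$, we have $\mathrm{PW}\subseteq F$ and only $o(n)$ agents rank a front-runner first. Moreover, $K\to\infty$ in probability.*

Fix a small $\varepsilon>0$. We label the front-runners *good* or *bad* at random, independently of the top choices. Each labeling defines an i.i.d. distribution, so it suffices to bound the expected loss averaged over labelings.

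Call a ranking *polarized* if, apart from its top choice, it places the good front-runners first and the bad ones last. Since $k=o(m)$, a polarized agent whose top choice is an outsider values each good alternative $1-o(1)$ above each bad one.

**Step 1: Harm.** Label each front-runner bad independently with probability $\varepsilon$. An agent whose top choice is an outsider is polarized with probability $1-\varepsilon$. Otherwise she ranks a uniformly random front-runner second. Fill all unspecified positions in any fixed way.

With probability $1-o(1)$, each front-runner is the second choice of at least two supporters of outsiders. Also, each good alternative has welfare at least $(1-2\varepsilon-o(1))n$ above each bad one. By Lemma 4, with probability $1-\varepsilon-o(1)$ the winner $c_1$ is good and some consecutive pair $c_i,c_{i+1}$ is bad.

On these events, schedule three distinct supporters of outsiders whose second choices are $c_{i+1}$, $c_i$ and $c_{i+1}$, in that order. Each best response is a vote for that second choice. By (P3), the list of potential winners becomes, in turn,
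$$(c_{i+1},c_1,\dots,c_i),\qquad(c_i,c_{i+1},c_1,\dots,c_{i-1}),\qquad(c_{i+1},c_i).$$
By (P1), the final winner is bad. Since $D\ge-n$ always, $\mathrm{Harm}\ge(1-4\varepsilon-o(1))n$.

**Step 2: Gain.** Now label each front-runner good independently with probability $\varepsilon$, and make all agents polarized. With probability $1-\varepsilon-o(1)$, the winner is bad and at least two potential winners are good. A first move then exists. It goes to a good alternative, since the mover can elect a good alternative other than her current vote.

A bad alternative $b$ could later replace a good winner only through a move by an agent who ranks $b$ first. That agent must earlier have left $b$, at a time when $b$ was not winning. Her departure left $b$ outside $\mathrm{PW}$, and by (P1) it never returns. Every equilibrium winner is therefore good, and $\mathrm{Gain}\ge(1-2\varepsilon-o(1))n$.

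Letting $\varepsilon\to0$ completes the proof. ∎

## 4 Discussion and Future Directions

For Borda welfare and $n\to\infty$, the expected effect of iterative plurality per agent vanishes uniformly over i.i.d. preferences if and only if $m\ln m=o(n)$. Other utilities tolerate more alternatives. For veto utilities and $m=n$, Theorem 1 gives an extremal effect of $\Theta\big(n\sqrt{\ln\ln n/\ln n}\big)$, which is still sublinear.

Theorems 1 and 2 use the dynamics only through (P1) and (P2). They therefore remain true if the worst-case scheduler is replaced by any other. The Harm bound in Theorem 3 does use an adversarial scheduler, and we have not determined its analogue for a random one.

Two further questions remain. The first is to find the leading constants for Borda when $n/(m\ln m)$ tends to a positive limit. The second concerns smaller sets of distributions. Our constructions may depend on $n$ and may give some rankings very small probability, so restricted preference models could obey better bounds.

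## References

[1] A. Belloni, E. X. Fang, S. Shen. Anti-concentration inequalities for the difference of maxima of Gaussian random vectors. arXiv:2408.13348.

[2] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[3] S. Brânzei, I. Caragiannis, J. Morgenstern, A. D. Procaccia. How bad is selfish voting? AAAI, 2013.

[4] V. Chernozhukov, D. Chetverikov, K. Kato. Comparison and anti-concentration bounds for maxima of Gaussian random vectors. *Probability Theory and Related Fields*, 2015.

[5] M. X. Goemans, D. P. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *Journal of the ACM*, 1995.

[6] J. Kavner, L. Xia. Strategic behavior is bliss: iterative voting improves social welfare. NeurIPS, 2021.

[7] J. Kavner, L. Xia. Average-case analysis of iterative voting. arXiv:2402.08144, revised version.

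[8] R. Meir, M. Polukarov, J. S. Rosenschein, N. R. Jennings. Convergence to equilibria in plurality voting. AAAI, 2010.

[9] M. Mitzenmacher, E. Upfal. *Probability and Computing*. Cambridge University Press, 2005.

[10] V. Mousseau, H. Surugue, M. Tydrichová, A. Wilczynski. On iterative voting outcomes in plurality elections. COMSOC, 2025.

[11] M. Raab, A. Steger. "Balls into bins": a simple and tight analysis. RANDOM, 1998.

[12] R. Reyhani, M. C. Wilson. Best reply dynamics for scoring rules. ECAI, 2012.

[13] Y. Rinott. Multivariate majorization and rearrangement inequalities with some applications to probability and statistics. *Israel Journal of Mathematics*, 1973.

[14] L. Xia. The smoothed possibility of social choice. NeurIPS, 2020.

[15] L. Xia. How likely are large elections tied? EC, 2021.

# Appendix

## A Near-Tie Lemmas

Fix a nonempty set $F$ of alternatives with positive $p_c$. In the next two lemmas, $w$, $M$, $\mathrm{PW}$ and $K$ are computed *within $F$*, ignoring votes for other alternatives. A subscript $N$ denotes an election with $N$ agents. In that election, put
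$$R=\frac{s_w}{Np_w}.$$

**Lemma 5.** *For all $N,i\ge1$ and $c\in F$,*
$$\Pr\nolimits_{N-1}(K\ge i,\ c_i=c)=\mathbb E_N[R;\,K=i,\ w=c].\tag{4}$$
*Consequently,*
$$\Pr\nolimits_N(K\ge2)=\mathbb E_N[R-1;K=1],\qquad\Pr\nolimits_N(K\ge3)\le\mathbb E_N\Big[R-1+\frac MN;K=2\Big].\tag{5}$$

*Proof.* By (P3), adding a vote for $c$ maps the score vectors on the left of (4) bijectively onto those with $K=i$, $w=c$ and $s_c\ge1$. Vectors with $s_w=0$ have $R=0$. For the multinomial distribution,
$$\Pr\nolimits_{N-1}(s)=\frac{s_c+1}{Np_c}\Pr\nolimits_N(s+e_c).$$
This proves (4). Summing over $c$ with $i=1$ gives $\mathbb E_N[R;K=1]=1$, which is the first part of (5).

If the $N$-th vote raises $K$ from $1$, then it raises $K$ to $2$ and is a vote for the resulting runner-up. By exchangeability, this has probability at most $\mathbb E_N[M/N;K=2]$. Using (4) with $i=2$, we obtain
$$\Pr\nolimits_N(K\ge2)\le\mathbb E_N[R+M/N;K=2].$$
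Subtracting $\Pr_N(K=2)$ gives the second part. ∎

We will use the Chernoff bound for a binomial variable $X$ with mean $\lambda$:
$$\Pr(|X/\lambda-1|\ge t\theta)\le2e^{-t\lambda\theta^2/3}\qquad(t\ge1,\ 0<\theta\le1).\tag{6}$$

**Lemma 6.** *Suppose that $|F|\le k$, where $k\ge2$, and that $np_c\ge\lambda\ge\ln k$ for all $c\in F$. Put $\theta=\sqrt{(\ln k)/\lambda}$ and $p^*=\max_{c\in F}p_c$. Then, with $n$ agents,*
$$\Pr(K\ge2)=O(\theta),\qquad\Pr(K\ge2)\ge\mathbb E[R-1]-O(\theta^{3/2}),\qquad\Pr(K\ge3)=O(\theta^{3/2}+p^*\theta).$$

*Proof.* A union bound in (6) gives $\|R-1\|_2=O(\theta)$. The first claim follows from (5). By Cauchy–Schwarz, $\mathbb E[|R-1|;K\ge2]=O(\theta^{3/2})$. The other claims now follow from (5) and $M/n\le p^*R$. ∎

**Proof of Lemma 1.** Take $F$ to be the set of all alternatives. Every weight is $O(\sqrt L)$, so events of probability $O(1/L)$ may be discarded.

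Suppose some $p_c>\frac34$. Then $K\ge2$ requires $s_c\le(n+1)/2$, which has probability $O(1/n)=O(1/L)$. We may thus assume that all $p_c\le\frac34$.

Alternatives in positions $j$ with $\ln(j+1)>L/8$ have weight at most $\sqrt8$, so they contribute $O(1)$. Fewer than $e^{L/8}$ alternatives remain, and if any do, then $L>4$. Call a remaining alternative *light* if $np_c<L/30$, and *heavy* otherwise.

By (L1) and Chebyshev's inequality, $\Pr(M<L/2)\le4/L$. When $M\ge L/2$, every potential winner has at least $L/4$ votes. A light alternative reaches that score with probability at most $(4e/30)^{L/4}\le e^{-L/4}$. Hence $\mathrm{PW}$ contains a light alternative with probability at most $4/L+e^{-L/8}=O(1/L)$.

For a heavy alternative $c$, put
$$x_c(N)=\Pr\nolimits_{N-1}(c\in\mathrm{PW}\setminus\{w\}),\qquad y_c(N)=\mathbb E_N[|R-1|;w=c].$$
Summing (4) over $i\ge1$ and over $i\ge2$ gives
$$\mathbb E_N[R;w=c]=\Pr\nolimits_{N-1}(w=c)+x_c(N),\qquad \mathbb E_N[R;K\ge2,w=c]=x_c(N).$$
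By considering the last vote, $\Pr_N(w=c)\le\Pr_{N-1}(w=c)+p_cx_c(N)$. The first identity therefore yields $(1-p_c)x_c(N)\le y_c(N)$, so $x_c(N)\le4y_c(N)$. The second identity then yields
$$\Pr\nolimits_n(c\in\mathrm{PW},K\ge2)\le x_c(n+1)+x_c(n)+y_c(n)\le4y_c(n+1)+5y_c(n).$$
Multiply by the weights and sum over heavy $c$. The events $\{w=c\}$ are disjoint, so it suffices to show, for $N\in\{n,n+1\}$, that
$$\mathbb E_N\max_{c\text{ heavy}}\mathrm{weight}(c)\Big|\frac{s_c}{Np_c}-1\Big|=O(1).$$
A heavy alternative in position $j$ has $Np_c\tau_j^2\ge\ln(j+1)/30$. By (6), the maximum exceeds $t\ge1$ with probability at most $2\sum_{j\ge1}(j+1)^{-t/90}$. This has a finite integral over $t\ge180$. ∎

## B Lower-Bound Lemmas

We first record two properties of races.

**Lemma 7.** *Consider a $(k,\lambda)$-race with $2\le k<m$. Put $\theta=\sqrt{(\ln k)/\lambda}$ and $\rho=\mathbb E[\max_{c\in F}s_c]/\lambda-1$.*

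1. *If $\lambda\ge(1+\varepsilon)L$, where $0<\varepsilon\le\frac1{10}$, then $\Pr(\mathrm{PW}\not\subseteq F)=O_\varepsilon(1/\lambda)$.*
2. *If $k\to\infty$ and $\theta\to0$, then $\rho\ge(\sqrt2-o(1))\theta$. For all $k\ge2$, we have $\rho=\Omega(\theta)$ once $\theta$ is below an absolute constant.*

*Proof.* Let $T=\sum_{c\in F}s_c$, a binomial variable with mean $k\lambda$.

For part 1, each outsider has $p_c\le1/m$, because $\lambda\ge n/m$. The largest outsider score is thus stochastically dominated by the uniform maximum load. By (L1) and Chebyshev's inequality, outside an event of probability $O_\varepsilon(1/\lambda)$, that score is at most $(1-2\varepsilon/3)\lambda$ and $T/k\ge(1-\varepsilon/3)\lambda$. If $\varepsilon\lambda>3$, this excludes all outsiders from $\mathrm{PW}$. Otherwise the claim is trivial.

For part 2, condition on $T$ to obtain $\lambda\rho=\mathbb E[L(T,k)-T/k]$. The quantity inside the expectation is nonnegative, and $T/(k\lambda)\to1$ in probability. So (L3) gives the first assertion. It also gives the second for $k$ above an absolute constant.

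For bounded $k$, take two front-runners $a,b$. The variable $s_a-s_b$ has second moment $2\lambda$ and fourth moment $O(\lambda^2)$. By Hölder's inequality, $\lambda\rho\ge\frac12\mathbb E|s_a-s_b|=\Omega(\sqrt\lambda)$. ∎

**Proof of Lemma 2.** The positions from $j+1$ to $m+1-j$ contain four disjoint windows of length $k$. Their utility drops sum to at most $\Delta_j$, so $\eta\le\Delta_j/4$.

**Step 1: The distributions.** Take a $(k,\lambda)$-race, and split $F$ into $j$ good and $j$ bad alternatives. An agent whose top choice is a front-runner ranks the other alternatives uniformly at random. An agent whose top choice is an outsider has one of two types.

* *Type I* puts the good alternatives in positions $2,\dots,j+1$ and the bad ones in the last $j$ positions.
* *Type II* puts all front-runners in a window attaining $\eta$, with the bad ones above the good ones.

The order within each class is uniformly random. Outsiders fill the remaining positions in any fixed way.

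For Gain, use only Type I. For Harm, use Type I with probability $\frac12-\varepsilon$ and Type II otherwise. In either case, all good alternatives have the same mean, and so do all bad ones. Let $d$ be the good mean minus the bad mean. Agents with a top choice in $F$ contribute nothing to $d$, by symmetry, and they have total probability at most $\varepsilon$. Hence, respectively,
$$d\ge(1-\varepsilon)\Delta_j,\qquad d\ge(1-\varepsilon)\big((\tfrac12-\varepsilon)\Delta_j-(\tfrac12+\varepsilon)\eta\big)\ge0.$$

**Step 2: The loss on typical profiles.** Consider the Harm distribution. An agent prefers a given bad alternative to a given good one with probability at least $\frac12+\frac\varepsilon2$. Let $\mathcal E$ be the event that $\mathrm{PW}\subseteq F$ and every bad alternative beats every good one by majority. By Lemma 7, Hoeffding's inequality and $k,\lambda\le n$,
$$\Pr(\mathcal E^c)\le O_\varepsilon(1/\lambda)+j^2e^{-\varepsilon^2n/2}=O_\varepsilon(1/\lambda).$$
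Compute $K$, $c_1$ and $c_2$ within $F$, and put $Z=\max_{c\in F}|\hat\mu_c-\mu_c|$. By (P1) and (P2),
$$D/n\ge d\,\mathbf 1_{\{K=2,\ c_1\text{ good},\ c_2\text{ bad}\}}-d\,\mathbf 1_{K\ge3}-2Z\,\mathbf 1_{K\ge2}-2\,\mathbf 1_{\mathcal E^c}.$$
By (1), $\|Z\|_2=O(\theta\sqrt{\lambda/n})=O(\theta/\sqrt k)$. Lemma 6 and Cauchy–Schwarz give $\mathbb E[Z;K\ge2]=O(\theta^{3/2}/\sqrt k)$.

**Step 3: Choosing the split.** The law of the top choices does not depend on the split of $F$. Under a uniformly random split, a given ordered pair is (good, bad) with probability $j/(4j-2)\ge\frac14$. Some split therefore satisfies $\mathbb ED/n\ge dQ-\mathrm{Err}$, where
$$Q=\tfrac14\Pr(K=2)-\Pr(K\ge3)\ge\tfrac14\rho-O\big(\theta^{3/2}+\theta\lambda/n\big)$$
by Lemma 6. Both stated bounds on $Q$ follow from Lemma 7, for $c_0$ small enough.

Under the Gain distribution, good alternatives beat bad ones instead. The same argument applies to $-D$, using the event that $c_1$ is bad and $c_2$ is good. ∎

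**Proof of Lemma 4.** Here $\nu\to\infty$. Also $L=o(\ln\nu)$: use (L2) directly if $m\le n$, and use $L\le L(n,n)$ otherwise. Thus $\lambda/L\to\infty$, $\lambda=o(\ln k)$ and $k\lambda=o(n)$. Lemma 7 gives $\mathrm{PW}\subseteq F$ with probability $1-o(1)$. With the same probability, the number $T$ of votes for $F$ lies between $k\lambda/2$ and $2k\lambda$.

By (L2), $L(\lceil k\lambda/2\rceil,k)/\lambda\to\infty$. With the variance bound in (L1), this shows that $R\to\infty$ in probability, where $R$ is computed within $F$. By (4), $\mathbb E[R;K=i]\le1$ for each $i$. So for all fixed $i$ and $r$,
$$\Pr(K\le i)\le\Pr(R<r)+i/r=o(1)+i/r.$$
Since $r$ is arbitrary, $K\to\infty$ in probability. ∎

## C The Cut Lemma

**Proof of Lemma 3.** Let $\Lambda=\max_cnp_c\ge n/m$ and $\theta=\sqrt{(\ln m)/\Lambda}$. Then $\sqrt2\,\theta\le\kappa\to0$ and $\Lambda^{-1/2}=o(\kappa)$. All estimates below are uniform in $\pi$ and $S$.

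**Step 1: Reduction to nearly equal expected scores.** Let $F=\{c:np_c\ge(1-\sqrt\theta)\Lambda\}$. By Chernoff bounds, with failure probability at most $me^{-\Omega(\theta\Lambda)}$, every score outside $F$ is at most $(1-\frac23\sqrt\theta)\Lambda$ and some score in $F$ is at least $(1-\frac13\sqrt\theta)\Lambda$. Since $\theta\Lambda=\sqrt{\Lambda\ln m}$ and $\Lambda/\ln m\to\infty$, the failure probability is $o(\Lambda^{-1/2})$. We may therefore compute $\mathrm{PW}$, $K$ and $q$ within $F$, at a total cost of $o(\kappa)$.

Lemma 6, with $k=m$ and $\lambda=\Lambda/2$, gives $\Pr(K\ge2)=O(\theta)$. If $\Lambda>n/\sqrt m$, this is $o(\kappa)$ and both claims follow. Assume henceforth that $\Lambda\le n/\sqrt m$. Then all $p_c\le m^{-1/2}$, and Lemma 6 gives $\Pr(K\ge3)=o(\kappa)$.

**Step 2: Discarding atypical scores.** Suppose that $\mathrm{PW}=\{a,b\}$, $w=a$ and $s_a=t$. Then all other scores in $F$ are below $t$, and $s_b=t'$, where $t'=t$ if $a<b$ and $t'=t-1$ otherwise.

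Put $W=10\sqrt{\Lambda\ln m}$. Note that $W=o(\Lambda)$ and $W=o(\sqrt n/\ln m)$. Call $t$ *typical for $c$* if $|t-np_c|\le W$.

If $t$ is atypical for $a$ or for $b$, then one of their scores is more than $W-1$ from its mean. This has probability $O(m^{-3})$. In a near-tie, that score is at most $(n+1)/2$. Conditional on any such value, the other score is binomial with variance $\Omega(\Lambda)$, so it lies within $1$ of the first with probability $O(\Lambda^{-1/2})$. Summed over all pairs, atypical scores contribute $o(\kappa)$.

**Step 3: Comparison with independent scores.** Put $n'=n-\sqrt n\ln m$. Let $X_1,\dots,X_m$ be independent Poisson variables with means $\lambda_c=n'p_c$. Then $|\lambda_c-np_c|=o(\sqrt\Lambda)$, and $\lambda_c\sim\Lambda$ for $c\in F$.

Fix distinct $a,b\in F$ and a value $t$ typical for both. Let $V=\sum_{c\ne a,b}X_c$ and $x=n-t-t'$. Then
$$\mathbb EV=n'\big(1-O(m^{-1/2})\big),\qquad x-\mathbb EV=\sqrt n\ln m+O(W).$$
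Chebyshev's inequality gives $\Pr(V\le x)=1-o(1)$. By Stirling's formula, a Poisson variable with mean $v\to\infty$ takes an integer value $v+z$, where $z=o(v^{2/3})$, with probability $(1+o(1))(2\pi v)^{-1/2}e^{-z^2/2v}$. Hence $\Pr(V=x)\sim\Pr(\sum_cX_c=n)$. It follows that
$$\Pr(s_a=t,s_b=t')=\frac{\Pr(X_a=t)\Pr(X_b=t')\Pr(V=x)}{\Pr(\sum_cX_c=n)}\sim\Pr(X_a=t)\Pr(X_b=t).\tag{7}$$
The last step also uses $\Pr(X_b=t-1)/\Pr(X_b=t)=t/\lambda_b\to1$.

Let $f(y)$ be the probability, given $V=y$, that $X_c<t$ for all $c\in F\setminus\{a,b\}$. Then $f(x)$ is exactly the corresponding multinomial probability given $s_a=t$ and $s_b=t'$. Since $f$ is nonincreasing,
$$f(x)\Pr(V\le x)\le\mathbb Ef(V)=\prod_{c\in F\setminus\{a,b\}}\Pr(X_c<t).\tag{8}$$
Define $\Pi(t)=\prod_{c\in F}\Pr(X_c<t)$. Let $g_c(t)=\Pr(X_c=t)/\Pr(X_c<t)$ if $t$ is typical for $c$, and $g_c(t)=0$ otherwise. By (7) and (8), the typical scores contribute at most $(1+o(1))\tilde q(a,b)$ to $q(a,b)$, where
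$$\tilde q(a,b)=\sum_t\Pi(t)g_a(t)g_b(t).$$
We use this definition for $a=b$ as well. Applying $\alpha\beta\le(\alpha+\beta)^2/4$ for each $t$ gives
$$\sum_{a\in F\cap S,\ b\in F\setminus S}\tilde q(a,b)\le\frac14\sum_{a,b\in F}\tilde q(a,b).\tag{9}$$

**Step 4: The off-diagonal terms.** Let $Y$ be the number of maximizers of $(X_c)_{c\in F}$. Then $\sum_{a\ne b}\tilde q(a,b)\le2\Pr(Y=2)$. The identity $\Pr(X_c=t-1)=(t/\lambda_c)\Pr(X_c=t)$ gives
$$\mathbb EY=\sum_{c\in F}\mathbb E\big[X_c/\lambda_c;\ c\text{ is the unique maximizer}\big].$$
Subtracting $\Pr(Y=1)$, we obtain
$$2\Pr(Y=2)\le\mathbb E[Y;Y\ge2]\le\mathbb E\max_{c\in F}(X_c/\lambda_c-1)_+.$$
For $z=\sqrt{2\Lambda\ln m}=o(\Lambda)$,
$$\ln\mathbb Ee^{z(X_c/\lambda_c-1)}=\lambda_c\big(e^{z/\lambda_c}-1-z/\lambda_c\big)=(1+o(1))\ln m.$$
By Jensen's inequality, the expected maximum above is at most
$$\frac{\ln\big(1+m^{2+o(1)}\big)}{z}=(\sqrt2+o(1))\theta\le(1+o(1))\kappa.$$

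**Step 5: The diagonal terms.** For $t$ typical for $c$, put $\delta=\big((\lambda_c-t)_++\sqrt{\lambda_c}\big)/\lambda_c=o(1)$. If $1\le i\le1/\delta$, then $i\le\sqrt{\lambda_c}$, and
$$\frac{\Pr(X_c=t-i)}{\Pr(X_c=t)}=\prod_{l=0}^{i-1}\frac{t-l}{\lambda_c}\ge(1-\delta)^i\ge\frac14.$$
Summing over $i$ gives $g_c(t)\le8\delta$. Let $\lambda^*=\max_c\lambda_c$. The product $\Pi(t)g_c(t)$ is at most the probability that $c$ is the unique maximizer with value $t$. Therefore
$$\sum_{c\in F}\tilde q(c,c)=O\left(\frac{\sqrt\Lambda+\mathbb E\big(\lambda^*-\max_{c\in F}X_c\big)_+}{\Lambda}\right)=O(\Lambda^{-1/2})=o(\kappa).$$
Here we bounded the maximum from below by a single variable with mean $\lambda^*$.

Substituting Steps 4 and 5 into (9) bounds every cut by $(\frac14+o(1))\kappa$. ∎
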